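# Differentially Private Pairwise Learning at the Convex Rate for Risks with Few Basins

Claude

*Autonomous unpublished manuscript*

## Abstract

For a constant privacy budget, the excess empirical risk of differentially private learning with $n$ samples and $p$ parameters is of order $\sqrt p/n$ for convex losses and $p/n$ for general Lipschitz losses. We give one algorithm that interpolates between these rates, for arbitrary Lipschitz pairwise or pointwise losses. If each near-optimal sublevel set of the empirical risk is approximately a union of $M$ convex sets, it finds a global minimizer up to error $\tilde O((\sqrt{p\log 2M}+\log M)/n)$. The convex sets are unknown and may depend on the data, and the rest of the landscape is unrestricted. In particular, every quasi-convex risk can be minimized at the optimal convex rate, up to logarithms. The algorithm also gives stationarity bounds, fast rates under quadratic growth, and high probability population bounds.

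The main tool is a new mechanism based on Rényi centers. It privatizes any estimator whose outputs on nearby datasets fall into $M$ small balls, however far apart the balls are. Its error grows like $\sqrt{p\log M}$, which we show is optimal up to logarithms.

## 1 Introduction

Ranking and metric learning use losses that depend on two examples, and many of these losses are not convex. Kang, Liu, Li and Wang (2021) asked whether differentially private (DP) pairwise learning can reach the utility of convex learning without convexity. They studied gradient perturbation under the Polyak–Łojasiewicz (PL) condition.

The obstacle is the dimension. Convex losses allow excess risk of order $\sqrt p/(n\epsilon)$ (Bassily et al., 2014). For general non-convex losses, the exponential mechanism gives $\tilde O(p/(n\epsilon))$, and this is optimal in the worst case (Ganesh et al., 2023). The usual conditions that recover $\sqrt p$, such as PL and quasar-convexity, guarantee that noisy gradients lead to a global minimizer. A single plateau or spurious local minimum violates them.

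Output perturbation meets a different difficulty. If the risk has two distant basins of similar depth, then changing one record can move the minimizer from one to the other. We show that such jumps are cheap when they have few destinations, even if the destinations are unknown. Our contributions are as follows.

**A mechanism for estimators that jump.** We call an estimator *list stable* at a dataset if its outputs on nearby datasets lie in $M$ small balls. We turn any estimator into a mechanism that is always private, and is accurate wherever the estimator is list stable (Theorems 1 and 2). Its dependence on $p$ and $M$ is nearly optimal (Theorem 5).

**Global optimization without convexity.** We bound the excess risk by the number of convex sets needed to cover the near-optimal sublevel sets (Theorem 3). No smoothness is assumed. To our knowledge, no general bound growing more slowly than $p$ was known even for quasi-convex risks, which are the case $M=1$.

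**High probability population bounds.** For losses that are convex on each of $M$ unknown regions, we obtain excess population risk $\tilde O(\sqrt{\log 2M}\,(1/\sqrt n+\sqrt p/n))$ at constant $\epsilon$ (Theorem 4).

These results concern sample complexity, and the algorithms are not computationally efficient. Our general bound scales as $\epsilon^{-3/2}$, so the optimality claims are for constant $\epsilon$ unless stated otherwise.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the algorithms and their privacy, and Section 5 gives the utility bounds. Comparisons, examples and conclusions follow in Sections 6 to 8. The proofs are in the Appendix.

## 2 Related Work

DP pairwise learning was studied for convex losses by Huai et al. (2020) and Yang et al. (2021). The optimal convex population rate is $1/\sqrt n+\sqrt p/(n\epsilon)$ (Bassily et al., 2019). Without convexity, excess risk bounds are known under the PL and Kurdyka–Łojasiewicz conditions (Wang et al., 2017; Menart et al., 2024) and under quasar-convexity (Lowy et al., 2024). For general smooth losses, Arora et al. (2023) find points with gradient norm $\tilde O((\sqrt p/(n\epsilon))^{2/3})$. Lowy et al. (2024) obtain $\tilde O(p^{2/3}/(n\epsilon))$ in exponential time. Beimel et al. (2013) introduced private quasi-concave optimization on a one-dimensional ordered domain.

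Our mechanism draws on several earlier ideas. Local stability was used by Nissim et al. (2007), and abstaining on unstable inputs comes from Dwork and Lei (2009). Grading outputs by the number of records that must change is the inverse sensitivity method (Asi and Duchi, 2020), whose volume argument costs a factor $p$. The closest technique is that of Kothari et al. (2022), who privately select a level at which a strongly convex potential is stable. List versions of stability appear in Ghazi et al. (2021) and Afzali et al. (2024). The first requires outputs to repeat exactly. The second discretizes them with a cover, which in $\mathbb R^p$ again costs a factor $p$.

The Rényi center is due to Sibson (1969). The inequality that we use was conjectured by van Erven and Harremoës (2014) and proved in general by Nakiboğlu (2019). Our outer loop adapts localization (Feldman et al., 2020) and recursive regularization (Allen-Zhu, 2018). Its guarantee has the form of Ekeland's variational principle (Ekeland, 1974).

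## 3 Preliminaries

### 3.1 Differential Privacy

Let $d(D,D')$ be the number of positions in which $D,D'\in\mathcal D^n$ differ. Throughout, $0<\epsilon\le1$ and $0<\delta,\xi\le1/2$. Norms are Euclidean, $B(c,r)$ is a closed ball, and all maps are assumed measurable.

**Definition 1 (Dwork et al., 2006).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if, whenever $d(D,D')=1$, every event $E$ satisfies
$$\mathbb P[\mathcal M(D)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in E]+\delta .$$

For $a>1$, the Rényi divergence between densities is
$$\mathrm R_a(q\|r)=\frac1{a-1}\log\int q^ar^{1-a}\ \ge 0 .$$
If $g_u$ is the density of $\mathcal N(u,\sigma^2I_p)$, then $\mathrm R_a(g_u\|g_v)=a\|u-v\|^2/(2\sigma^2)$.

### 3.2 Pairwise Learning

The parameter set $\mathcal C\subseteq B(c_0,R)\subset\mathbb R^p$ is compact. The loss $\ell(\theta;z,z')$ is $G$-Lipschitz in $\theta$ for all $z,z'$. The empirical and population risks are
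$$L(\theta;D)=\frac1{n(n-1)}\sum_{i\ne j}\ell(\theta;z_i,z_j),\qquad L_{\mathcal P}(\theta)=\mathbb E_{z,z'\sim\mathcal P}\,\ell(\theta;z,z').$$
One record occurs in $2(n-1)$ terms, so
$$L(\cdot;D)-L(\cdot;D')\ \text{ is }\ \frac{4G\,d(D,D')}{n}\text{-Lipschitz}.\tag{1}$$
Pointwise learning is the case where $\ell$ ignores $z'$. The notation $\tilde O$ hides powers of logarithms of $n,p,1/\delta,1/\xi$ and powers of the number of rounds $J$, which will be logarithmic. It hides no dependence on $M$.

## 4 Differentially Private Pairwise Learning by Rényi Centers

Fix $a>1$ and $\sigma>0$. We attach one distribution to each finite set of possible outputs.

**Definition 2 (Rényi center).** For a finite nonempty $U\subset\mathbb R^p$, let the probability vector $\pi$ maximize
$$Z(\pi)=\int\Big(\sum_{u\in U}\pi_ug_u^a\Big)^{1/a}.$$
The *capacity* and the *center* of $U$ are
$$C(U)=\frac a{a-1}\log Z(\pi),\qquad q_U=\frac1{Z(\pi)}\Big(\sum_{u\in U}\pi_ug_u^a\Big)^{1/a}.$$

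A singleton has capacity zero. The next lemma is known (Sibson, 1969; Nakiboğlu, 2019), and Appendix A includes a short proof.

**Lemma 1.** For every positive density $r$,
$$C(U)+\mathrm R_a(q_U\|r)\le\max_{u\in U}\mathrm R_a(g_u\|r).\tag{2}$$
If $U\subseteq V$, then
$$\mathrm R_a(q_U\|q_V)\le C(V)-C(U).\tag{3}$$

Let $\mathcal A:\mathcal D^n\to\mathbb R^p$ be any deterministic estimator with finite range. For integers $s\ge0$, put
$$U_s(D)=\{\mathcal A(D'):d(D,D')\le s\}.$$

> **Algorithm 1: Rényi center mechanism**
>
> **Input:** $D$, estimator $\mathcal A$, budgets $\epsilon,\delta$, and parameters $k,\rho>0$.
>
> 1. Set $\epsilon_0=\epsilon/4$, $\delta_0=\delta/8$, $a=1+\log(1/\delta_0)/\epsilon_0$ and $\sigma^2=a\rho^2/(2k)$.
> 2. Let $C_s$ and $q_s$ be the capacity and center of $U_s(D)$. Let $T=\sup\{s:C_s\le2k\}$.
> 3. Give each integer $0\le s\le T$ the weight $W_s=e^{C_s-\epsilon_0s}$. Give the symbol $\bot$ the weight $W_\bot=e^{2k-\epsilon_0T}/\delta_0$, which is zero if $T=\infty$.
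> 4. Draw an index with probability proportional to its weight.
> 5. If the index is $\bot$, return $\bot$. If it is $s$, return a sample from $q_s$.

The learning algorithm calls this mechanism $J$ times and halves the search radius after each call. Given an integer $M\ge1$, set
$$k=\log\frac{2^{J+7}J^2n^2M}{\delta\xi},\qquad t=\Big\lceil\frac{12Jk}\epsilon\Big\rceil,\qquad a=1+\frac{4J}\epsilon\log\frac{8J}\delta,$$
$$\kappa=\frac{4Gt}n,\qquad\gamma=\frac{GR}{2^Jn^2},\qquad\alpha_0=32\kappa\sqrt a\,\big(\sqrt{p/k}+4\big).\tag{4}$$

> **Algorithm 2: Private global minimization**
>
> **Input:** $D$, the parameters in (4), and a slope $\alpha\ge\alpha_0$.
>
> For $j=0,\dots,J-1$:
>
> 1. Set $R_j=2^{-j}R$, $\lambda_j=\alpha/R_j$, $\rho_j=4\kappa/\lambda_j$ and $\mathcal C_j=\mathcal C\cap B(c_j,R_j)$.
> 2. Set $h_j(\theta)=16\alpha\sum_{i=1}^j\|\theta-c_i\|$ and $\psi_j(\theta)=h_j(\theta)+\lambda_j\|\theta-c_j\|^2$.
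> 3. Define $\mathcal A_j(D')$ by minimizing $L(\cdot;D')+\psi_j$ over $\mathcal C_j$ and rounding to a fixed finite $(\rho_j/2)$-net of $\mathcal C$.
> 4. Obtain $c_{j+1}$ from Algorithm 1 with inputs $D,\mathcal A_j,\epsilon/J,\delta/J,k,\rho_j$.
>
> **Output:** a point $\theta_{priv}\in\mathcal C$ nearest to $c_J$. If some $\mathcal C_j$ is empty or some call returns $\bot$, stop and output a fixed point of $\mathcal C$.

### 4.1 Privacy Guarantees

**Theorem 1.** Algorithm 1 is $(\epsilon,\delta)$-DP for every $\mathcal A$, $k$ and $\rho$. Consequently, Algorithm 2 is $(\epsilon,\delta)$-DP.

The proof is in Appendix B. For adjacent datasets, $U_s(D)\subseteq U_{s+1}(D')$. By (3), the centers of these two sets can differ substantially only if the capacity increases. The factor $e^{C_s}$ in the weights compensates for exactly this increase.

**Remark 1.** Privacy needs no assumption on the loss. A wrong guess of $M$ affects only utility.

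## 5 Utility Bounds

### 5.1 List Stability

**Definition 3 (List stability).** The estimator $\mathcal A$ is $(t,M,\rho)$-list stable at $D$ if $U_t(D)$ is covered by $M$ balls of radius $\rho$.

This is a property of a single dataset, and the balls may depend on it. An estimator with $\ell_2$-sensitivity $\Delta$ is $(t,1,\Delta t)$-list stable at every dataset.

**Theorem 2.** Let $k\ge\log(32M/(\delta\xi))$ and $t=\lceil12k/\epsilon\rceil$. Suppose that $\mathcal A$ is $(t,M,\rho)$-list stable at $D$. With probability at least $1-\xi$, Algorithm 1 returns a point $x$ with
$$\operatorname{dist}\big(x,U_t(D)\big)\le\rho\sqrt a\,\big(\sqrt{p/k}+3\big),$$
where $a=1+(4/\epsilon)\log(8/\delta)$.

The proof is in Appendix C.1. It shows that $M$ balls have capacity at most $\log M+a\rho^2/(2\sigma^2)$, which does not involve the dimension.

**Remark 2.** If $\rho=\Delta t$, $\log M\le p$ and $\epsilon$ is constant, the error is $\tilde O(\Delta\sqrt{p\log 2M})$. Thus arbitrarily large jumps among polynomially many locations cost only logarithmic factors over the Gaussian mechanism.

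### 5.2 Empirical Risk Bound

**Definition 4 (Convex cover).** A function $F$ on $\mathcal C$ has an $(M,\gamma)$-convex cover at level $v$ if there are at most $M$ compact convex sets $K_i\subseteq\mathcal C$ with
$$\{F\le v\}\ \subseteq\ \bigcup_iK_i\ \subseteq\ \{F\le v+\gamma\}.$$

The function need not be convex on these sets, and different levels may use different sets.

**Theorem 3.** Run Algorithm 2 with $\alpha=\alpha_0$, and put
$$\beta=16J\alpha_0=\tilde O\left(\frac{G\big(\sqrt{p\log2M}+\log M\big)}{n\,\epsilon^{3/2}}\right).$$
Suppose that $F=L(\cdot;D)$ has an $(M,\gamma)$-convex cover at every level $v\le\min_{\mathcal C}F+2\beta R$. With probability at least $1-\xi$, there is a point $\bar\theta\in\mathcal C$ with $\|\theta_{priv}-\bar\theta\|\le2^{1-J}R$ and
$$F(\bar\theta)\le F(\theta)+\beta\|\theta-\bar\theta\|\qquad\text{for all }\theta\in\mathcal C.\tag{5}$$

The proof is in Appendix C.2. Its main step is that a convex cover makes regularized risk minimization list stable.

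**Remark 3.** Write $\eta=2^{1-J}R$ and $F^*=\min_{\mathcal C}F$. Inequality (5) has three consequences.

1. *Excess risk.* Taking $\theta$ to be a global minimizer gives $F(\theta_{priv})-F^*\le2\beta R+G\eta$.
2. *Stationarity.* If $\nabla F$ is $H$-Lipschitz and $\bar\theta$ is interior to $\mathcal C$, then $\|\nabla F(\theta_{priv})\|\le\beta+H\eta$.
3. *Fast rate.* Suppose that $F(\theta)-F^*\ge\frac\mu2\operatorname{dist}(\theta,\arg\min F)^2$ on $\mathcal C$. The minimizer nearest to $\bar\theta$ gives $F(\bar\theta)-F^*\le\beta\sqrt{2(F(\bar\theta)-F^*)/\mu}$. Hence $F(\theta_{priv})-F^*\le2\beta^2/\mu+G\eta$.

A logarithmic $J$ makes the terms in $\eta$ negligible. The algorithm does not use $\mu$, and the fast rate contains no condition number. Unlike the PL condition, quadratic growth allows spurious local minima.

**Remark 4.** When $\mathcal C$ is convex, the excess risk bound does not require knowing $M$. By Example 4 below, only logarithmically many guesses $M=2,4,16,256,\dots$ are needed. Split the budget among them, and choose one output by the exponential mechanism with score $L(\theta_0;D)-L(\theta;D)$ for a fixed $\theta_0\in\mathcal C$. This score has sensitivity at most $8GR/n$ by (1), so only logarithmic factors are lost.

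### 5.3 High Probability Population Bound

Let $D\sim\mathcal P^n$ with $n\ge4J$. We modify Algorithm 2 to use a fresh batch of $b=2\lfloor n/(2J)\rfloor$ records in each round. The risk in that round is the average loss over $b/2$ disjoint pairs. It satisfies (1) with $b$ in place of $n$, and we make the same replacement in (4). Theorem 1 still applies.

**Theorem 4.** Suppose that $\mathcal C$ is a union of compact convex sets $K_1,\dots,K_M$. Suppose also that, for all $z,z'$ in a set of $\mathcal P$-measure one, there are convex $G$-Lipschitz functions $\ell_i(\cdot;z,z')$ with $|\ell-\ell_i|\le\gamma/2$ on $K_i$. The sets and functions may depend on $\mathcal P$ and are unknown to the algorithm.

Take $\alpha=\max\{\alpha_0,\ cG\sqrt{k\log b/b}\}$ for a large absolute constant $c$. With probability at least $1-2\xi$, the conclusion of Theorem 3 holds for $F=L_{\mathcal P}$, with
$$\beta=16J\alpha=\tilde O\left(G\sqrt{\frac{\log2M}n}+\frac{G\big(\sqrt{p\log2M}+\log M\big)}{n\,\epsilon^{3/2}}\right).$$

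The proof is in Appendix C.3. All three parts of Remark 3 therefore hold for the population risk.

**Remark 5.** For small $\epsilon$, one can instead run the algorithm with budget $(1,\delta)$ on a random subset of $\lfloor\epsilon n/2\rfloor$ records. This is $(\epsilon,\delta)$-DP by amplification (Balle et al., 2018). For $p\ge n\epsilon$ and polynomial $M$, it gives $\beta=\tilde O(G\sqrt p/(n\epsilon))$, which has the optimal dependence on $\epsilon$ as well.

### 5.4 Lower Bounds

For $\delta=o(1/n)$, linear losses on a ball already force excess risk $\Omega(GR\min\{1,\sqrt p/(n\epsilon)\})$ (Bassily et al., 2014). They have $M=1$. The next theorem addresses the dependence on $M$.

**Theorem 5.**

(a) Let $n=p$, let $1\le m\le p$ be an integer, and put $M=(p+1)^m$. For every $\Delta>0$, there is an estimator that is $(t,M,\Delta t)$-list stable for all $t$ and all $D$, with the following property. For every $(1,0.1)$-DP mechanism $\mathcal M$ with values in $\mathbb R^p$, some dataset $D$ satisfies
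$$\mathbb E\operatorname{dist}\big(\mathcal M(D),U_t(D)\big)\ge0.07\,\Delta\sqrt{pm}\qquad\text{for all }t\le p/400 .$$

(b) Let $\mathcal C=B(0,R)$ and $\delta\le\epsilon/40$. Let $M=16^m$ for an integer $1\le m\le\min\{p,n\epsilon\}$. There is a $G$-Lipschitz loss whose empirical risks all have $(M,0)$-convex covers at every level, and for which every $(\epsilon,\delta)$-DP algorithm has expected excess empirical risk at least $GRm/(256n\epsilon)$ on some dataset.

The proof is in Appendix C.4. At constant $\epsilon$, part (a) shows that Theorem 2 is optimal up to logarithms. Part (b) and the convex lower bound show the same for Theorem 3 when $\log M$ is polylogarithmic or of order $p$. For intermediate $M$, a gap of at most $\tilde O(p^{1/4})$ remains.

## 6 Comparisons

Table 1 lists excess empirical risks for constant $G$, $R$, $\epsilon$ and curvature parameters, with logarithms omitted.

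**Table 1.** Private global minimization.

| Work | Condition on the risk | Allows plateaus | Allows spurious minima | Excess risk |
|---|---|---|---|---|
| Bassily et al. (2014) | convex | no | no | $\sqrt p/n$ |
| Lowy et al. (2024) | quasar-convex | no | no | $\sqrt p/n$ |
| Wang et al. (2017) | smooth and PL | no | no | $p/n^2$ |
| Exponential mechanism | none | yes | yes | $p/n$ |
| Theorem 3 | quasi-convex | yes | only non-strict ones | $\sqrt p/n$ |
| Theorem 3 | convex covers, $\log M\le p$ | yes | yes | $\sqrt{p\log2M}/n$ |
| Theorem 3 | the same, with quadratic growth | yes | yes | $p\log(2M)/n^2$ |

The first three rows have efficient algorithms. Our condition is incomparable with PL and with quasar-convexity. Under PL, Kang et al. (2021) state a high probability population bound of order $\sqrt p/(\sqrt n\epsilon)$. Under its own assumptions, Theorem 4 gives $\tilde O(1/\sqrt n+\sqrt p/n)$ for polynomial $M$ and constant $\epsilon$.

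### Technical Novelty

**For privacy.** If the basins had public names, one could select a name by the exponential mechanism and then solve a convex problem. Here the basins can appear, merge or move when a record changes. A public grid supplies names, but each basin then contains exponentially many grid points. The Rényi center needs no names. Its capacity counts only the outputs that remain distinguishable after Gaussian noise.

**For utility.** The usual stability argument needs the regularized risk to be strongly convex. We use only the strong convexity of the regularizer on a convex part of a sublevel set. This is why quasi-convexity suffices.

## 7 Examples

**Example 1 (Quasi-convex risks).** A quasi-convex risk has convex sublevel sets, so $M=1$. More generally, let $F=f_1+\dots+f_m$ for unknown $G$-Lipschitz quasi-convex functions $f_i$. Round each value $f_i(\theta)$ up to a multiple $v_i$ of $\gamma/m$. The convex sets $\bigcap_i\{f_i\le v_i\}$ with $\sum_iv_i\le v+\gamma$ form a cover at level $v$. Hence $\log M=\tilde O(m)$.

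**Example 2 (Ranking and metric learning with few non-convex directions).** Let $\mathcal C=B(0,R)$ and
$$\ell(\theta;z,z')=f(\theta;z,z')+\phi_{z,z'}\big(\langle\theta,\varphi(z,z')\rangle\big).$$
Here $f$ is convex and may depend on all $p$ coordinates, while the link $\phi$ is arbitrary, such as a ramp or a sigmoid. For ranking $\varphi=x-x'$, and for metric learning $\varphi=(x-x')(x-x')^\top$, computed from a chosen group of features. Suppose that $\varphi$ lies in an unknown $m$-dimensional subspace with projection $P$.

The loss is convex on each slice $\{\theta\in\mathcal C:P\theta=u\}$. Round the $m$ coordinates of $P\theta$ toward zero on a grid of spacing $\gamma/(4G\sqrt m)$. This puts every point within $\gamma/(4G)$ of one of $M=e^{\tilde O(m)}$ slices $S_i$. Let $K_i$ consist of the points of $\mathcal C$ within that distance of $S_i$, and put
$$\ell_i(\theta)=\min_{u\in S_i}\{\ell(u)+G\|\theta-u\|\}.$$
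The assumptions of Theorem 4 hold. At constant $\epsilon$, the excess population risk is $\tilde O(GR(\sqrt{m/n}+\sqrt{pm}/n))$.

**Example 3 (Symmetric minimizers).** Suppose that the risk is convex on each of $M$ compact convex regions, and exceeds its minimum by more than $2\beta R$ outside them. Then Theorem 3 applies, regardless of how many other local minima there are. For a network whose optimal basin is unique up to permuting $m$ hidden units, $\log M\le m\log m$.

**Example 4 (Arbitrary losses).** If $\mathcal C$ is convex, intersecting it with balls of radius $\gamma/(2G)$ gives $M\le(1+4GR/\gamma)^p$ for every Lipschitz risk. At constant $\epsilon$, Theorem 3 then recovers the worst-case rate $\tilde O(GRp/n)$.

## 8 Conclusions

The convex rate of private learning extends to risks whose near-optimal sublevel sets consist of few convex parts, even when those parts are unknown. This follows from a general conversion of list stability into privacy. We have not removed the extra factor $\epsilon^{-1/2}$ in general, or decided whether $\sqrt{p\log M}$ can be replaced by $\sqrt p+\log M$ for risk minimization. Our results also do not determine the worst-case rate for stationary points of general smooth losses.

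## Appendix

### A. Proof of Lemma 1

The function $Z$ is continuous on the simplex, since its integrand is at most $\sum_ug_u$. So a maximizer $\pi$ exists. Write $Z=Z(\pi)$ and $f=Zq_U$. For every positive density $r$,
$$Z^a\int q_U^ar^{1-a}=\sum_u\pi_u\int g_u^ar^{1-a}.$$
Taking logarithms and dividing by $a-1$ gives (2).

Fix $u\in U$, and put $f_\tau=((1-\tau)f^a+\tau g_u^a)^{1/a}$. Optimality of $\pi$ gives $\int(f_\tau-f)/\tau\le0$. By concavity in $\tau$, this integrand is at least $g_u-f$, and it increases to $(g_u^af^{1-a}-f)/a$ as $\tau\downarrow0$. Monotone convergence gives $\int g_u^af^{1-a}\le Z$. Equivalently,
$$\mathrm R_a(g_u\|q_U)\le C(U)\qquad\text{for all }u\in U.$$
Apply this inequality to $V$, and use (2) with $r=q_V$. This proves (3). In particular, capacity is monotone and nonnegative. ∎

### B. Proof of Theorem 1

Let $d(D,D')=1$, and use primes for quantities computed from $D'$. Let $N$ be the total weight and $P$ the output law. We have $U_s(D)\subseteq U_{s+1}(D')$, and the same holds with the datasets exchanged. So either $|T-T'|\le1$, or both are infinite.

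Fix an event $E$. For $0\le s\le T-2$, put $\Delta_s=C'_{s+1}-C_s$. By (3) and Markov's inequality applied to $(q_s/q'_{s+1})^{a-1}$, the set where $q_s>e^{\Delta_s+\epsilon_0}q'_{s+1}$ has $q_s$-probability at most $e^{-(a-1)\epsilon_0}=\delta_0$. Also $s+1\le T'$ and $W_se^{\Delta_s+\epsilon_0}=e^{2\epsilon_0}W'_{s+1}$. Therefore
$$W_s\,q_s(E)\le e^{2\epsilon_0}W'_{s+1}\,q'_{s+1}(E)+\delta_0W_s .$$

If $T$ is finite, the remaining indices $s\ge T-1$ have total weight at most
$$(1+e^{\epsilon_0})e^{2k-\epsilon_0T}\le3\delta_0W_\bot\le3\delta_0N .$$
Moreover, $W_\bot\le e^{\epsilon_0}W'_\bot$. Summing over all indices gives
$$N\,P(E)\le e^{2\epsilon_0}N'P'(E)+4\delta_0N.\tag{6}$$

Exchange the datasets in (6) and take $E$ to be the whole space. This gives $(1-4\delta_0)N'\le e^{2\epsilon_0}N$. Combining it with (6),
$$P(E)-8\delta_0\le(1-4\delta_0)\big(P(E)-4\delta_0\big)\le e^{4\epsilon_0}P'(E).$$
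Thus Algorithm 1 is $(\epsilon,\delta)$-DP. The claim for Algorithm 2 follows by adaptive composition. ∎

### C. Proofs of the Utility Bounds

#### C.1 Proof of Theorem 2

Discard the covering balls that miss $U_t(D)$. Let $r$ be the uniform mixture of the densities $g_y$ over the remaining centers $y$. For every $u\in U_t(D)$,
$$\mathrm R_a(g_u\|r)\le\log M+\frac{a\rho^2}{2\sigma^2}\le2k .$$
By (2), both $C_s$ and $\mathrm R_a(q_s\|r)$ are at most $2k$ for $s\le t$. In particular, $T\ge t$.

We have $\epsilon_0t\ge3k$ and $N\ge\sum_{s\le t}e^{-\epsilon_0s}\ge1$. So $\bot$ has probability at most $8e^{-k}/\delta\le\xi/4$. The probability of an index $s>t$ is at most
$$\frac{e^{2k}\sum_{s>t}e^{-\epsilon_0s}}{\sum_{s\le t}e^{-\epsilon_0s}}\le\frac{e^{-k}}{1-e^{-3k}}\le\frac\xi4 .$$

Let $E$ be the set of points farther than $\sigma(\sqrt p+\sqrt{8k})$ from every center. Gaussian concentration gives $r(E)\le e^{-4k}$. For $s\le t$, Hölder's inequality and $a\ge2$ give
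$$q_s(E)\le\big(e^{2k}r(E)\big)^{(a-1)/a}\le e^{-k}\le\xi/4 .$$
Outside these three events, the distance from the output to $U_t(D)$ is at most
$$\sigma(\sqrt p+\sqrt{8k})+\rho\le\rho\sqrt a\,\big(\sqrt{p/k}+3\big).\qquad∎$$

#### C.2 Proof of Theorem 3

If $\beta\ge G$, then $\bar\theta=\theta_{priv}$ satisfies (5). We may therefore assume that $\alpha\le G$. From (4), every $j<J$ then satisfies
$$128\kappa\le\alpha,\qquad\gamma\le\alpha R_j,\qquad2\gamma\lambda_j\le\kappa^2.\tag{7}$$

Fix a round $j$ with $\mathcal C_j\ne\emptyset$, and condition on the earlier rounds. Call $\theta'$ a *candidate* if it minimizes $L(\cdot;D')+\psi_j$ over $\mathcal C_j$ for some $D'$ with $d(D,D')\le t$. By (1), every candidate satisfies
$$(F+\psi_j)(\theta')\le(F+\psi_j)(\theta)+\kappa\|\theta-\theta'\|\qquad\text{for all }\theta\in\mathcal C_j.\tag{8}$$

**Lemma 2.** Suppose that, for every candidate $\theta'$, the function $F$ has an $(M,\gamma)$-convex cover at all levels $v\le F(\theta')+\gamma$. With probability at least $1-\xi/J$, the point $c_{j+1}$ is within $R_j/8$ of a candidate.

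*Proof.* Consider the levels $v_m=F^*+m\gamma$ for $0\le m\le2GR/\gamma$. There are at most $2^{J+2}n^2$ of them. Fix a cover at each of these levels that has one. For each set $K$ in these covers that meets $B(c_j,R_j)$, let $u_K$ minimize $\psi_j$ over $K\cap B(c_j,R_j)$. This gives at most $2^{J+2}n^2M$ points of $\mathcal C_j$, none of which depends on $D'$.

Let $\theta'$ be a candidate, and take the least $m$ with $F(\theta')\le v_m$. Then $v_m\le F(\theta')+\gamma$, so $\theta'$ belongs to a set $K$ in the cover at that level. Hence $F(u_K)\le F(\theta')+2\gamma$.

Put $r=\|\theta'-u_K\|$. The function $\psi_j$ is $2\lambda_j$-strongly convex, and $K\cap B(c_j,R_j)$ is convex. Together with (8), this gives
$$\lambda_jr^2\le\psi_j(\theta')-\psi_j(u_K)\le\kappa r+2\gamma.\tag{9}$$
By (7), the number $x=\lambda_jr/\kappa$ satisfies $x^2\le x+1$. So $r\le2\kappa/\lambda_j=\rho_j/2$.

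After rounding, $\mathcal A_j$ is therefore $(t,2^{J+2}n^2M,\rho_j)$-list stable at $D$. Apply Theorem 2 with parameters $\epsilon/J$, $\delta/J$ and $\xi/J$. Including the rounding error, the distance from $c_{j+1}$ to a candidate is at most $\rho_j\sqrt a(\sqrt{p/k}+4)$. This is at most $R_j/8$ because $\alpha\ge\alpha_0$. ∎

**Lemma 3.** Let $f$ be continuous on $\mathcal C$. Suppose that some $u\in\mathcal C$ satisfies
$$(f+h_j)(u)\le\min_{\mathcal C}(f+h_j)+4\alpha R_j,\qquad\|u-c_{j+1}\|\le R_j/4 .$$
Then every minimizer of $f+h_{j+1}$ over $\mathcal C$ lies in $B(c_{j+1},R_{j+1})$.

*Proof.* Comparing such a minimizer $\theta$ with $u$ gives
$$16\alpha\|\theta-c_{j+1}\|\le4\alpha R_j+16\alpha\|u-c_{j+1}\|\le8\alpha R_j.\qquad∎$$

We now show by induction that every minimizer $\bar\theta_j$ of $F+h_j$ over $\mathcal C$ lies in $B(c_j,R_j)$. This holds for $j=0$. Suppose that it holds for $j$. By (8) with $\theta=\bar\theta_j$, every candidate satisfies
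$$(F+h_j)(\theta')\le(F+h_j)(\bar\theta_j)+\alpha R_j+2\kappa R_j\le\min_{\mathcal C}(F+h_j)+2\alpha R_j .$$
Since $h_j$ is $16\alpha j$-Lipschitz, it follows that
$$F(\theta')+\gamma\le F^*+32\alpha jR+3\alpha R\le F^*+2\beta R .$$
So Lemma 2 applies. Except with probability $\xi/J$, it supplies a candidate to which Lemma 3 applies with $f=F$. This completes the inductive step.

By a union bound, with probability at least $1-\xi$ the point $\bar\theta=\bar\theta_J$ is within $R_J$ of $c_J$. It is then within $2R_J$ of $\theta_{priv}$. It minimizes $F+h_J$, and $h_J$ is $\beta$-Lipschitz, which gives (5). ∎

#### C.3 Proof of Theorem 4

We use the following result of Bousquet et al. (2020). Consider a deterministic algorithm trained on $m\ge2$ i.i.d. examples, with losses in an interval of length $\Lambda$. Suppose that replacing one example changes its loss at any test point by at most $\tau$. Then, for $k\ge1$, with probability at least $1-e^{-k}$ its population and training losses differ by
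$$O\big(\tau k\log m+\Lambda\sqrt{k/m}\big).$$

As before, assume that $\alpha\le G$. We show by induction that every minimizer $\bar\theta_j$ of $L_{\mathcal P}+h_j$ lies in $B(c_j,R_j)$. Condition on the earlier rounds and fix $\bar\theta_j$. Let $F$ and $F_i$ be the averages of $\ell$ and $\ell_i$ over the current batch.

The sets $\{\theta\in K_i:F_i(\theta)\le v+\gamma/2\}$ form an $(M,\gamma)$-convex cover of $F$ at each level $v$. By Lemma 2, except with probability $\xi/J$, the point $c_{j+1}$ is within $R_j/8$ of a candidate $\theta'$.

For each $i$ with $K_i\cap B(c_j,R_j)\ne\emptyset$, let $u_i$ minimize $F_i+\psi_j$ on that set. By strong convexity, replacing one pair moves $u_i$ by at most $2G/(\lambda_jb)$. Apply the cited result to the $b/2$ independent pairs and the loss $\ell(u_i;\cdot)-\ell(\bar\theta_j;\cdot)$, with
$$\tau=\frac{2G^2R_j}{\alpha b},\qquad\Lambda=4GR_j .$$
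Since $\alpha\ge cG\sqrt{k\log b/b}$, for large $c$ we obtain
$$L_{\mathcal P}(u_i)-L_{\mathcal P}(\bar\theta_j)\le F(u_i)-F(\bar\theta_j)+\alpha R_j.\tag{10}$$
This holds for all $i$ simultaneously, except with probability $Me^{-k}\le\xi/J$.

Choose $i$ with $\theta'\in K_i$, and put $r=\|\theta'-u_i\|$. Strong convexity of $F_i+\psi_j$ and (8) give $\lambda_jr^2\le\kappa r+\gamma$. As in (9), $r\le2\kappa/\lambda_j\le R_j/8$. Hence $\|u_i-c_{j+1}\|\le R_j/4$. Also,
$$(F+\psi_j)(u_i)\le(F+\psi_j)(\theta')+\gamma\le(F+\psi_j)(\bar\theta_j)+2\kappa R_j+\gamma .$$
Using (7), (10) and $\lambda_j\|\bar\theta_j-c_j\|^2\le\alpha R_j$, we get
$$(L_{\mathcal P}+h_j)(u_i)\le(L_{\mathcal P}+h_j)(\bar\theta_j)+4\alpha R_j .$$
Lemma 3 with $f=L_{\mathcal P}$ completes the inductive step. The total failure probability is at most $2\xi$, and the proof ends as in C.2. ∎

#### C.4 Proof of Theorem 5

**(a)** Let $D\in\{0,1\}^p$ and $\mathcal A(D)=\Delta\sqrt m\,D$. For $t\le m$, the set $U_t(D)$ has at most $(p+1)^m$ points. For every $t$, it lies within $\Delta\sqrt{mt}$ of $\mathcal A(D)$, and this is at most $\Delta t$ when $t\ge m$. This proves list stability.

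We use the standard reconstruction argument. Draw $D$ uniformly, and guess each bit by rounding the corresponding coordinate of $\mathcal M(D)/(\Delta\sqrt m)$. By privacy, each guess is wrong with probability at least $0.9/(1+e)\ge0.24$. If $X$ guesses are wrong, then
$$\|\mathcal M(D)-\mathcal A(D)\|\ge\tfrac12\Delta\sqrt{mX}\ge\tfrac12\Delta X\sqrt{m/p}.$$
So the expected distance is at least $0.12\Delta\sqrt{mp}$ for some $D$. Subtracting $\Delta\sqrt{mt}\le0.05\Delta\sqrt{mp}$ gives the claim.

**(b)** We embed a private selection problem. By a volume argument, $\mathcal C$ contains a set $Y$ of $M\le16^p$ points at mutual distances at least $R/16$. For a record $z\in\{0,1\}^Y$, define
$$\ell(\theta;z,z')=-G\sum_{y\in Y}z_y\big(R/32-\|\theta-y\|\big)_+ .$$
The summands have disjoint open supports, so the loss is $G$-Lipschitz. Each sublevel set of an empirical risk is either $\mathcal C$ or a union of at most $M$ balls intersected with $\mathcal C$.

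Draw $m$ records $z^1,\dots,z^m$ with independent $\mathrm{Bernoulli}(1/16)$ entries. Repeat each record $w=\lfloor1/\epsilon\rfloor$ times, and fill the dataset with zero records. Put $\nu=wGR/(32n)$. With probability at least $1-1/e>1/2$, some $y$ has $z^i_y=1$ for all $i$. So the expected minimum risk is at most $-\nu m/2$.

Let $\hat y\in Y$ be nearest to the output. The risk of the output is at least $-\nu\sum_iz^i_{\hat y}$. Replacing the $w$ copies of $z^i$ by zero records makes $\hat y$ independent of $z^i$. Group privacy therefore gives
$$\mathbb P[z^i_{\hat y}=1]\le e/16+ew\delta\le1/4 .$$
The expected excess risk is thus at least $\nu m/4\ge GRm/(256n\epsilon)$, and some fixed dataset attains this bound. ∎
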